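\documentclass[smallextended]{svjour3}
\smartqed
\usepackage[authoryear]{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\SSS}{\mathcal{S}}

\begin{document}

\title{How Many Similarity Orders Does the Perfectly Transparent Equilibrium Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fourny characterized the Perfectly Transparent Equilibrium of a finite game with no ties by Kripke structures in which a closest-state function tells the agents what each deviation would lead to. In the standard semantics of counterfactuals, such a function comes from one linear order of similarity at each world. We show that the characterization cannot be strengthened to meet this requirement, and we determine how many orders per world it needs in the worst case.

For $n$ players, this number is $n$ if $n\in\{2,3\}$, and $n-1$ if $n\ge4$. If each player has at most $m\ge2$ strategies, it is $n-\log_m n+O(1)$, uniformly in $n$ and $m$. The lower bounds $n-1$ and $n-\log_m n-2$ hold even without the full-support assumption of the characterization, as soon as the equilibrium is played at some logically possible world.

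We also describe what the same assumptions select within the class of structures that use $d$ orders per world. They select at most one strategy profile, and it is Pareto optimal. For every $n\ge2$, there is a game in which each value of $d$, from $1$ up to the worst-case number, selects a different profile.
\end{abstract}

\section{Introduction: perfect prediction and shared counterfactuals}

The Perfectly Transparent Equilibrium (PTE) of \citet{Fourny2017} describes agents who are rational, and who predict one another correctly, in every possible world. It builds on the ideas of \citet{Hofstadter1983} and \citet{Dupuy2000}. \citet{Fourny2018} gave it a Kripke semantics. There, an agent evaluates a deviation by looking at the closest world in which she makes it, and the other agents may act differently in that world. The agents are epistemically omniscient, so all of them know which world this is.

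The function that picks these worlds is called Lewisian, but it is not required to come from an order. For \citet{Stalnaker1968}, and for \citet{Lewis1973} when closest worlds are unique, each world carries one linear order of similarity, and every supposition is evaluated at the first world that satisfies it. Can the characterization of the PTE be obtained with functions of this kind?

\begin{figure}[ht]
\centering
\begin{tabular}{c|ccc}
 & $o$ & $a$ & $b$\\\hline
$o$ & $6,6$ & $2,0$ & $3,1$\\
$a$ & $0,2$ & $7,4$ & $4,7$\\
$b$ & $1,3$ & $5,8$ & $8,5$
\end{tabular}
\caption{A game whose PTE is $(o,o)$.}
\label{fig-duel}
\end{figure}

Figure \ref{fig-duel} shows the difficulty. One round of elimination leaves the profile $(o,o)$, which we may call peace, and the block $\{a,b\}^2$, which we may call a duel. A second round leaves only peace. To be rational in keeping the peace at that stage, each agent must hold that she would lose the duel whichever way she started it. But under a single order there is a closest duel. Somebody wins it, and this agent should deviate.

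We measure the extent of this failure by the number of orders needed to account for the closest-state function at a world. One order per agent always suffices. Our main result is that hardly anything better is possible, even if orders may be assigned freely to individual deviations. With $n\ge4$ agents, exactly one order can be saved in the worst case, and with two or three agents, none. With at most $m$ strategies per agent, the saving is $\log_m n$ up to an absolute constant. Moreover, allowing fewer orders can change the predicted outcome into a different Pareto-optimal one.

Closest-state functions with non-unilateral deviations were used earlier by \citet{HalpernPass2013}, who do not derive them from an order either. Their agents hold subjective beliefs, which leaves room for disagreement about counterfactuals. Epistemic omniscience removes that room. The significance of agents sharing a theory of counterfactuals was raised by \citet{Bicchieri1988}, and \citet{Shin1992} studied equilibria in terms of similarity between worlds. Counting orders is an idea from choice theory, due to \citet{Kalai2002}: at a given world, a closest-state function is a choice function, and we count its rationales. We know of no earlier nontrivial bound on this count for the PTE.

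Section \ref{section-background} recalls the PTE. Section \ref{section-framework} presents the Kripke structures and defines the number of orders at a world. Section \ref{section-concepts} introduces the combinatorial tools. Section \ref{section-results} states and proves the theorems, and Section \ref{section-conclusion} discusses their scope.

\section{Background: games in normal form and the Perfectly Transparent Equilibrium}
\label{section-background}

\subsection{Games, moves and deviations}

A game has players $1,\dots,n$ with $n\ge2$, finite nonempty strategy sets $\Sigma_i$, and payoff functions $u_i$ on $\Sigma=\prod_i\Sigma_i$. Strategies are pure. All games in this paper have \emph{no ties}: each $u_i$ is injective.

A \emph{move} is a pair $x=(i,a)$ with $a\in\Sigma_i$. Its \emph{owner} is $i$, and we write $u_x$ for $u_i$. We identify a profile with the set of its $n$ moves.

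\begin{definition}[Deterrence]
Let $s\in S\subseteq\Sigma$. The set of \emph{deviations} from $s$ available in $S$ is
$$D(s,S)=\Big(\bigcup_{t\in S}t\Big)\setminus s.$$
Relative to $s$, a profile $t$ \emph{deters} a move $x\in t\setminus s$ if $u_x(t)<u_x(s)$, and \emph{rewards} it otherwise.
\end{definition}

\subsection{Perfectly Transparent Equilibrium}

\begin{definition}[PTE]
Let $\Phi(S)$ be the set of those $s\in S$ for which every $x\in D(s,S)$ is deterred by some profile in $S$. Put $\SSS_0=\Sigma$ and $\SSS_k=\Phi(\SSS_{k-1})$. A PTE is a member of $\bigcap_k\SSS_k$.
\end{definition}

Equivalently, $\Phi(S)$ keeps the profiles that give each player at least her maximin payoff, computed over the profiles in $S$ and the strategies that occur in them. This is the formulation of \citet{Fourny2017}.

\section{Kripke framework}
\label{section-framework}

\subsection{Structures}

The next definition collects the assumptions of \citet{Fourny2018}: necessary rationality, eventual logical omniscience, and the rules on closeness. Each world is given one level of logical omniscience.

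\begin{definition}[Structure]
A \emph{structure} for a game is a tuple $M=(\Omega,\Lambda,\lambda,\sigma,f)$ where:
\begin{itemize}
\item $\Omega$ is a set of worlds, and $\Lambda\subseteq\Omega$ is the set of logically possible worlds, called \emph{possible} for short;
\item $\lambda:\Omega\to\mathbb N$ gives the level of a world, and $\lambda\ge1$ on $\Lambda$;
\item $\sigma:\Omega\to\Sigma$ is onto and gives the profile played at a world;
\item for each world $w$ and move $x$, $f(w,x)$ is a world at which $x$ is played, equal to $w$ if $x\in\sigma(w)$.
\end{itemize}
Write $R_0(M)=\Sigma$ and $R_k(M)=\{\sigma(w):w\in\Lambda,\ \lambda(w)=k\}$ for $k\ge1$. For every possible world $w$ of level $k$ and every move $x\notin\sigma(w)$, we require:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item if $k\ge2$, then $\sigma(w)\in R_{k-1}(M)$ and $f(w,x)$ has level $k-1$;
\item if $k\ge2$ and $x$ occurs in a profile of $R_{k-1}(M)$, then $f(w,x)\in\Lambda$;
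\item if $k=1$ or $f(w,x)\in\Lambda$, then $u_x(\sigma(f(w,x)))\le u_x(\sigma(w))$.
\end{enumerate}
\end{definition}

Condition (A1) is level-$k$ logical omniscience. Condition (A2) is the rule that, within a level, possible worlds are closer than impossible ones. Condition (A3) is rationality. The possible worlds of level $1$ are the non-normal ones, at which all deviations count as possible. Those of higher levels are \emph{normal}.

We omit the two accessibility relations. The logical one is determined by $\Lambda$ and $\lambda$. The epistemic one plays no part in our lower bounds. In our constructions it can be taken to be equality, which gives necessary knowledge of strategies.

\subsection{Similarity orders}

\begin{definition}[Index]
A linear order on $\Omega$ \emph{explains} a move $x$ at $w$ if $f(w,x)$ is the first world at which $x$ is played. The \emph{index} $\ind(w)$ is the least $d\ge1$ for which there are $d$ linear orders such that each move $x\notin\sigma(w)$ is explained at $w$ by one of them. A structure is \emph{$d$-ordered} if all its possible worlds have index at most $d$.
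\end{definition}

Structures that follow Stalnaker's semantics are $1$-ordered. The definition is deliberately generous: the orders are arbitrary, they may change from world to world, and an agent may use different orders for different deviations.

Every structure is $n$-ordered. Indeed, an order that begins with the worlds $f(w,(i,a))$, $a\in\Sigma_i$, explains all moves of player $i$ at $w$.

\subsection{Full support}

Full support asks that a structure contain, level by level, every profile that a competing structure can contain. We make the class of competitors explicit.

\begin{definition}[Full support]
Let $\mathcal C$ be a class of structures for a game. Every member has level-$0$ full support in $\mathcal C$. For $k\ge1$, a member $M$ has level-$k$ full support in $\mathcal C$ if it has level-$(k-1)$ full support in $\mathcal C$, and $R_k(N)\subseteq R_k(M)$ for every $N\in\mathcal C$ that also does. It has \emph{full support in $\mathcal C$} if this holds for all $k$.
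\end{definition}

When no class is named, $\mathcal C$ is the class of all structures. This is the notion of \citet{Fourny2018},\footnote{The level-$0$ clause there asks for each profile to be played in $\Lambda$. We read $\Omega$ for $\Lambda$, since this is what the canonical structure of that paper satisfies.} whose characterization says that structures with full support exist and satisfy $R_k=\SSS_k$ for all $k$.

\section{Concepts used in the bounds}
\label{section-concepts}

\subsection{Traps and dimension}

\begin{definition}[Orderable set, trap]
Let $s\in S$. A set $X\subseteq D(s,S)$ is \emph{orderable} if $S$ has a linear order in which, for each $x\in X$, the first profile containing $x$ deters $x$. A \emph{trap} is a nonempty set $Y\subseteq D(s,S)$ such that each $t\in S$ that meets $Y$ rewards some move of $t\cap Y$.
\end{definition}

In Figure \ref{fig-duel}, with $s=(o,o)$ and $S=\SSS_1$, the four ways of starting a duel form a trap.

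\begin{definition}[Dimension]
The \emph{dimension} $\dim(s,S)$ is the least $d\ge1$ such that $D(s,S)$ is a union of $d$ orderable sets, or $\infty$ if there is no such $d$. Put
$$\Phi_d(S)=\{s\in S:\dim(s,S)\le d\},\qquad \SSS^d_0=\Sigma,\qquad \SSS^d_k=\Phi_d(\SSS^d_{k-1}).$$
A \emph{$d$-order equilibrium} is a member of $\bigcap_k\SSS^d_k$.
\end{definition}

Note that $\Phi_d(S)\subseteq\Phi(S)$, and that both sets depend only on $S$ and the payoffs on $S$.

\subsection{Conflict digraphs}

\begin{definition}[Conflict digraph]
Let $X$ be a set of moves, and choose for each $x\in X$ a profile $t^x$ containing $x$. The \emph{conflict digraph} has vertex set $X$, and an arc $x\to y$ whenever $y\in t^x$ and $t^y\ne t^x$.
\end{definition}

We write $N^+(x)$ for the set of out-neighbours of $x$. In a conflict digraph it has at most $n-1$ elements. A \emph{digon} is a pair of vertices joined in both directions, and a \emph{biclique} is a set of vertices in which all pairs are digons.

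A \emph{$c$-colouring} of a digraph assigns one of $c$ colours to each vertex so that no directed cycle is monochromatic. Call a digraph \emph{minimal for $c$} if it has no $c$-colouring but all its proper induced subdigraphs have one. Such a digraph is connected. All its in-degrees and out-degrees are at least $c$, because a vertex can safely take a colour that is missing from its out-neighbours, or one that is missing from its in-neighbours.

We use the following case of the directed Brooks theorem \citep{Mohar2010,Harutyunyan2011}; see \citet[Theorem 1.2]{Aboulker2023}.

\begin{quote}
Let $\Delta\ge3$. A connected digraph whose in-degrees and out-degrees all equal $\Delta$ has a $\Delta$-colouring, unless it is a biclique on $\Delta+1$ vertices.
\end{quote}

\section{The number of similarity orders behind the Perfectly Transparent Equilibrium}
\label{section-results}

\subsection{Theorems and characterization}

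Put
$$r(n)=\begin{cases}n&\text{if }n\in\{2,3\},\\ n-1&\text{if }n\ge4.\end{cases}$$

We begin with a lower bound that does not depend on full support.

\begin{theorem}
\label{thm-lower}
Let $n,m\ge2$ and $1\le q\le n-1$, with $q\le(m-1)m^{n-q-1}$. There is an $n$-player game with no ties and at most $m$ strategies per player that has a PTE $s$ such that:
\begin{enumerate}[label=(\alph*)]
\item every structure in which $s$ is played at a possible world has a possible world of index at least $q$;
\item every structure with full support has a normal world of index at least $q$ at which $s$ is played.
\end{enumerate}
\end{theorem}

Next comes the matching upper bound.

\begin{theorem}
\label{thm-upper}
There is an absolute constant $C$ with the following property. Consider an $n$-player game with no ties and at most $m\ge2$ strategies per player, and an integer
$$d\ge\min\{r(n),\ n-\log_m n+C\}.$$
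Then $\Phi_d=\Phi$, and the game has a $d$-ordered structure with full support.
\end{theorem}

With any number of orders, the assumptions still characterize a solution concept.

\begin{theorem}
\label{thm-char}
Consider a game with no ties and an integer $d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item A $d$-ordered structure $M$ has full support in the class of $d$-ordered structures if and only if $R_k(M)=\SSS^d_k$ for all $k$. Such a structure exists.
\item There is at most one $d$-order equilibrium. If it exists, it is Pareto optimal.
\end{enumerate}
\end{theorem}

Finally, these solution concepts can all disagree, and the disagreement can be postponed to any normal level.

\begin{theorem}
\label{thm-hierarchy}
Let $n\ge2$ and $K\ge2$. There is an $n$-player game with no ties such that:
\begin{enumerate}[label=(\alph*)]
\item $\SSS^d_k=\SSS_k$ for all $d\ge1$ and $k<K$;
\item the $d$-order equilibria for $d=1,\dots,r(n)$ exist and are pairwise distinct, and the last one is the PTE;
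\item in every structure with full support, each possible world of level $K$ at which the PTE is played has index at least $r(n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
For $n,m\ge2$, let $\rho(n,m)$ be the least $d$ such that every $n$-player game with no ties and at most $m$ strategies per player has a $d$-ordered structure with full support. Then
$$\max_m\rho(n,m)=r(n)\qquad\text{and}\qquad n-\log_m n-2\le\rho(n,m)\le n-\log_m n+C.$$
\end{corollary}

\subsection{Canonical structures with $d$ orders}

The first lemma is an instance of the consistency test for sets of conditionals of \citet{Adams1975} and \citet{Pearl1990}. We include its short proof.

\begin{lemma}[Traps are the only obstruction]
\label{lem-trap}
A set $X\subseteq D(s,S)$ is orderable if and only if it contains no trap.
\end{lemma}

\begin{proof}[Lemma \ref{lem-trap}]
Suppose that $X$ is orderable and $\emptyset\ne Y\subseteq X$. The first profile that meets $Y$ deters all the members of $Y$ that it contains, so $Y$ is not a trap.

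Conversely, suppose that $X$ contains no trap, and put $Y_1=X$. While $Y_j\neq\emptyset$, choose $t_j\in S$ that meets $Y_j$ and deters all of $t_j\cap Y_j$, and put $Y_{j+1}=Y_j\setminus t_j$. List $t_1,t_2,\dots$ first and the rest of $S$ afterwards. Each $x\in X$ lies in $t_j\cap Y_j$ for some $j$. Then $t_j$ is the first profile containing $x$, and it deters $x$. \qed
\end{proof}

\begin{lemma}[The index bounds the dimension]
\label{lem-index}
Let $w$ be a possible world of level $k$ in a structure $M$. Then $\dim(\sigma(w),R_{k-1}(M))\le\ind(w)$.
\end{lemma}

\begin{proof}[Lemma \ref{lem-index}]
Put $s=\sigma(w)$ and $S=R_{k-1}(M)$. We have $s\in S$, and $\sigma(f(w,x))\in S$ for all $x\in D(s,S)$. This is trivial if $k=1$, and follows from (A1) and (A2) otherwise. By (A3) and the absence of ties, $\sigma(f(w,x))$ deters $x$.

Fix a linear order on $\Omega$. By Lemma \ref{lem-trap}, it suffices to show that a nonempty set $Y\subseteq D(s,S)$ of moves explained by this order is not a trap. Choose $x\in Y$ with $f(w,x)$ earliest. If $y\in Y$ is played at $f(w,x)$, then $f(w,y)$ comes no later than $f(w,x)$, so the two worlds coincide. Hence $\sigma(f(w,x))$ deters every member of $Y$ that it contains. \qed
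\end{proof}

\begin{lemma}[Canonical structure]
\label{lem-canonical}
For each $d\ge1$ there is a $d$-ordered structure $M^d$ with $R_k(M^d)=\SSS^d_k$ for all $k$.
\end{lemma}

\begin{proof}[Lemma \ref{lem-canonical}]
As in \citet{Fourny2018}, take $\Omega=\Sigma\times\mathbb N$, with $\sigma$ and $\lambda$ the two projections. Let $\Lambda=\{(s,k):k\ge1,\ s\in\SSS^d_k\}$. At an impossible world $(s,k)$, send the move $(i,a)$ to $((a,s_{-i}),k)$.

Let $w=(s,k)\in\Lambda$ and $S=\SSS^d_{k-1}$. Split $D(s,S)$ into $d$ orderable sets, some possibly empty, and take an order of $S$ witnessing each. Turn each of these into an order of $\Omega$ by listing first $w$, then $S\times\{k-1\}$ in the given order, then the rest of level $k-1$, and then all other worlds. Assign each move of $D(s,S)$ to the order of its set, and all other moves to the first order. Let $f(w,x)$ be the first world playing $x$ in the order assigned to $x$.

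Then $\ind(w)\le d$, and (A1) and (A2) hold by construction. If $x\notin s$, and if $k=1$ or $f(w,x)\in\Lambda$, then $x\in D(s,S)$. In that case $\sigma(f(w,x))$ deters $x$, which gives (A3). \qed
\end{proof}

\subsection{Properties of conflict digraphs}

Throughout this subsection, there are $n$ players with at most $m\ge2$ strategies each.

\begin{lemma}[Colours give orders]
\label{lem-colours}
Let $s\in\Phi(S)$, and choose for each $x\in D(s,S)$ a profile $t^x\in S$ that deters it. If the conflict digraph has a $d$-colouring, where $d\ge1$, then $\dim(s,S)\le d$.
\end{lemma}

\begin{proof}[Lemma \ref{lem-colours}]
A nonempty subset $Y$ of a colour class has a vertex $x$ with no out-neighbour in $Y$. Each $y\in t^x\cap Y$ then satisfies $t^y=t^x$, and so is deterred by $t^x$. Thus $Y$ is not a trap, and Lemma \ref{lem-trap} applies. \qed
\end{proof}

\begin{lemma}[Counting profiles]
\label{lem-count}
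Let $\emptyset\ne Q\subseteq B$ be sets of vertices of a conflict digraph. If each vertex of $Q$ has an arc to every other vertex of $B$, then $|Q|\le m^{n-|B|}$.
\end{lemma}

\begin{proof}[Lemma \ref{lem-count}]
The profiles $t^x$, $x\in Q$, are pairwise distinct. They all contain $B$, which fixes the strategies of $|B|$ players. \qed
\end{proof}

\begin{lemma}[Saving one colour]
\label{lem-brooks}
Every conflict digraph has an $r(n)$-colouring.
\end{lemma}

\begin{proof}[Lemma \ref{lem-brooks}]
No arc joins two moves with the same owner, so $n$ colours suffice. Let $n\ge4$, and suppose that some induced subdigraph $H$ is minimal for $n-1$. All out-degrees in $H$ equal $n-1$. The in-degrees are at least $n-1$ and have the same sum, so they too equal $n-1$. By the directed Brooks theorem, $H$ is a biclique on $n$ vertices. Lemma \ref{lem-count}, with $Q=B=V(H)$, gives $n\le1$, a contradiction. \qed
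\end{proof}

The next lemma is the main technical step. Its proof follows the method of \citet{Reed1998} and \citet{MolloyReed2002}: separate sparse from dense neighbourhoods, create repeated colours in them, and finish greedily. Bounds in terms of the largest clique, such as that of \citet{Reed1998} and its directed analogue \citep{Kawarabayashi2025}, save only a fraction of the gap between the degree and the clique size. We need the whole gap, and obtain it by applying Lemma \ref{lem-count} with $B$ larger than $Q$.

\begin{lemma}[Saving logarithmically many colours]
\label{lem-log}
There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $m\le n^{1/5}$, every conflict digraph has a colouring with $n-\lfloor\log_m(n/2)\rfloor$ colours.
\end{lemma}

\begin{proof}[Lemma \ref{lem-log}]
Put
$$b=\lfloor\log_m(n/2)\rfloor,\qquad c=n-b,\qquad \ell=\lceil80\,m\ln n\rceil,\qquad h=b\ell.$$
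All estimates below are for large $n$, uniformly in $m\le n^{1/5}$. We have $1\le b\le\log_2n$ and $h=O(n^{1/5}\log^2n)$, so $h^4=o(n)$.

Suppose that some induced subdigraph $H$ is minimal for $c$. We work inside $H$, which has at most $nm$ vertices and out-degrees between $n-b$ and $n-1$. We reach a contradiction by constructing a $c$-colouring of $H$.

\medskip\noindent\emph{Step 1: sparse and dense vertices.}
Call a pair of distinct vertices \emph{loose} if it is not a digon. Call $v$ \emph{sparse} if $N^+(v)$ contains $4h$ disjoint loose pairs, and \emph{dense} otherwise.

Let $v$ be dense. Removing a maximal family of disjoint loose pairs from $N^+(v)$ leaves a biclique $Q_v$ with $|N^+(v)\setminus Q_v|\le8h$ and $|Q_v|\ge n-9h$. Since out-degrees are at most $n-1$,
\begin{equation}
\label{eq-out}
\text{each vertex of $Q_v$ has at most $9h$ out-neighbours outside $Q_v$.}
\end{equation}

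Let $A'_v$ consist of the vertices of $N^+(v)\setminus Q_v$ that are loose with at least $100h^3$ vertices of $Q_v$. Put $B=N^+(v)\setminus A'_v$. At most $8h\cdot100h^3$ vertices of $Q_v$ are loose with some vertex of $B$, so more than $n/2$ vertices of $Q_v$ have an arc to every other vertex of $B$. Lemma \ref{lem-count} gives $m^{n-|B|}>n/2\ge m^b$, that is, $|B|\le c-1$.

Choose $A_v\subseteq A'_v$ of size $\min\{b,|A'_v|\}$. Whichever term attains the minimum,
\begin{equation}
\label{eq-few}
|N^+(v)\setminus A_v|\le c-1.
\end{equation}
For sparse $v$, put $A_v=\emptyset$.

\medskip\noindent\emph{Step 2: the vertices to be coloured last.}
There is a set $L$ of at most $\ell$ vertices such that every vertex has at least $b$ out-neighbours in $L$, and $L$ is disjoint from $Z=\bigcup_{v\in L}A_v$.

To see this, put each vertex in $L$ independently with probability $p=40\ln n/n$. By Markov's inequality, $|L|>\ell$ has probability at most $1/2$. The number of out-neighbours in $L$ of a given vertex is binomial with mean at least $20\ln n$. By Chernoff's bound, it is below $10\ln n$ with probability at most $n^{-5/2}$. Since $b\le10\ln n$, the probability that some vertex has fewer than $b$ out-neighbours in $L$ is $o(1)$. Finally, $L\cap Z\ne\emptyset$ has probability at most $nm\,b\,p^2=o(1)$.

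Fix such an $L$. Note that $|L|\le h$ and $|Z|\le h$.

\medskip\noindent\emph{Step 3: repeated colours around the dense vertices of $L$.}
For dense $v,v'\in L$, write $v\sim v'$ if $Q_v$ meets $Q_{v'}$. Applying \eqref{eq-out} to a common vertex shows that each of the two sets then contains all but at most $9h$ vertices of the other. As these sets have more than $18h$ vertices, $\sim$ is an equivalence relation. For each class $J$, put
$$K_J=\Big(\bigcap_{v\in J}Q_v\Big)\setminus(L\cup Z).$$
For $v\in J$ we have $|Q_v\setminus K_J|\le9h\ell+2h\le11h^2$.

A \emph{request} is a pair $(z,J)$ with $z\in A_v$ for some $v\in J$. There are at most $h$ requests. For each of them, at least $100h^3-11h^2\ge89h^3$ vertices of $K_J$ are loose with $z$. Choose one of these vertices as the \emph{partner} of the request, uniformly and independently.

An ordered pair of distinct requests $(z,J),(z',J')$ is \emph{bad} if their partners coincide, or if $J\ne J'$ and there is an arc from the first partner to the second. Given the first partner, at most $9h$ values of the second make the pair bad. This is clear if $J=J'$. If $J\ne J'$, it follows from \eqref{eq-out}, because $K_{J'}$ is disjoint from $Q_v$ for $v\in J$. So a bad pair exists with probability at most $h^2\cdot9h/(89h^3)<1$. Fix partners with no bad pair.

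For each $z\in Z$, give one new colour to $z$ and to the partners of all requests $(z,J)$. These colour classes are pairwise disjoint and avoid $L$. Within a class, no arc joins two partners and no partner forms a digon with $z$, so there is no directed cycle.

Now let $v\in L$ be dense. Each $z\in A_v$ has the same colour as a vertex of $Q_v\subseteq N^+(v)\setminus A_v$. By \eqref{eq-few}, however the colouring is extended, at most $c-1$ colours appear on $N^+(v)$.

\medskip\noindent\emph{Step 4: repeated colours around the sparse vertices of $L$.}
For each sparse $v\in L$ in turn, choose $b$ disjoint loose pairs of uncoloured vertices in $N^+(v)\setminus L$, and give each pair a new colour. This is possible. Steps 3 and 4 together colour at most $2b|L|\le2h$ vertices, and $|L|\le h$, so at least $h\ge b$ of the $4h$ disjoint loose pairs in $N^+(v)$ remain available.

However the colouring is extended, at most $n-1-b=c-1$ colours now appear on $N^+(v)$. So far we have used at most $h\le c$ colours and created no monochromatic cycle.

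\medskip\noindent\emph{Step 5: completion.}
Colour the remaining vertices one at a time, with those of $L$ last. Give each vertex one of the $c$ colours that does not yet appear on its out-neighbours. For a vertex outside $L$, such a colour exists because at least $b$ of its at most $n-1$ out-neighbours are still uncoloured. For a vertex of $L$, it exists by Steps 3 and 4. None of these choices closes a monochromatic cycle, so $H$ has a $c$-colouring. \qed
\end{proof}

\subsection{Prescribing the first rounds of elimination}

The last lemma lets us specify an example on any set of profiles, rather than on a whole product.

\begin{lemma}[Completion]
\label{lem-complete}
Let $S$ be a finite nonempty set of profiles, equipped with payoffs with no ties. These payoffs extend to a game with no ties whose profile set $\Sigma$ satisfies $\Phi_d(\Sigma)=\Phi(\Sigma)=S$ for all $d\ge1$.
\end{lemma}

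\begin{proof}[Lemma \ref{lem-complete}]
Give each player the strategies she uses in $S$ and one new strategy. As $n\ge2$, every move occurs in a profile outside $S$. Fix $t^*\in S$. Let player $i$ rank $S$ on top, then the profiles $t\notin S$ with $t_i=t^*_i$, and then all other profiles.

If $s\in S$, each profile outside $S$ deters all the deviations from $s$ that it contains. Listing these profiles first shows that $\dim(s,\Sigma)=1$. If $t\notin S$, then $t_i\ne t^*_i$ for some $i$. No profile deters the deviation $(i,t^*_i)$ from $t$, so $t\notin\Phi(\Sigma)$. \qed
\end{proof}

\subsection{Proof of the main theorems}

We start with the characterization, since the other proofs use it.

\begin{proof}[Theorem \ref{thm-char}]
(a) We show by induction on $k$ that a $d$-ordered structure $M$ has level-$k$ full support in its class if and only if $R_j(M)=\SSS^d_j$ for all $j\le k$. This is trivial for $k=0$. Assume it for $k-1$. By Lemma \ref{lem-index}, each $d$-ordered $N$ with level-$(k-1)$ full support in the class satisfies
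$$R_k(N)\subseteq\Phi_d(\SSS^d_{k-1})=\SSS^d_k.$$
The structure $M^d$ of Lemma \ref{lem-canonical} is one such $N$, and it attains equality. The claim for $k$ follows, and so does (a).

(b) The sets $\SSS^d_k$ decrease to a set $S$ with $S=\Phi_d(S)\subseteq\Phi(S)$. Suppose that $S\ne\emptyset$, and let $s$ be the worst profile of $S$ for player $i$. No deviation of $i$ from $s$ can be deterred in $S$, so all profiles of $S$ agree on the strategy of $i$. This holds for each $i$, so $|S|=1$.

For Pareto optimality, it now suffices to show that every $\SSS^d_k$ is closed under Pareto improvements. These are strict for all players, as there are no ties. Suppose that $S$ is closed, that $s\in\Phi_d(S)$, and that $s'$ improves on $s$. Then $s'\in S$. Take $d$ orders witnessing $\dim(s,S)\le d$, and move $s$ to the front of each.

Let $x\in D(s',S)$. If $x\in s$, then $s$ is the first profile containing $x$, and $u_x(s)<u_x(s')$. Otherwise $x\in D(s,S)$, and in one of the orders the first profile containing $x$ still pays its owner less than $u_x(s)<u_x(s')$. Hence $s'\in\Phi_d(S)$. \qed
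\end{proof}

\begin{proof}[Theorem \ref{thm-upper}]
Take $C=\max\{5,\log_2n_0\}$. If $n<n_0$ or $m>n^{1/5}$, then $n-\log_mn+C\ge n$, so $d\ge r(n)$. Otherwise, Lemma \ref{lem-log} colours every conflict digraph with at most $n-\log_mn+2$ colours. Together with Lemma \ref{lem-brooks}, this shows that in all cases every conflict digraph has a $d$-colouring. By Lemma \ref{lem-colours}, $\Phi_d=\Phi$.

In particular $\Phi_n=\Phi$. Since every structure is $n$-ordered, Theorem \ref{thm-char}(a) shows that
\begin{equation}
\label{eq-full}
\text{$M$ has full support if and only if $R_k(M)=\SSS_k$ for all $k$,}
\end{equation}
in agreement with \citet{Fourny2018}. The structure $M^d$ satisfies this condition. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm-lower}]
Players $1,\dots,q$ are \emph{contenders} and have strategies $0,1$. The others, including player $n$, are \emph{bystanders} and have strategies $0,\dots,m-1$. Let $s=(0,\dots,0)$.

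There are $(m-1)m^{n-q-1}\ge q$ profiles in which all contenders play $1$ and player $n$ does not play $0$. Choose $q$ of them, $T=\{t^1,\dots,t^q\}$. Let $U=\{t\ne s:t_n=0\}$, which is nonempty. Take the payoffs below, and perturb each by less than $1/3$ to remove ties.

\begin{center}
\begin{tabular}{l|l|r}
profile $t$ & contender $i$ & bystander\\\hline
$s$ & $0$ & $0$\\
$t^j$ & $-1$ if $i=j$, and $1$ otherwise & $-1$\\
in $U$ & $1$ & $-2$\\
any other & $1$ if $t_i=1$, and $-3$ otherwise & $-3$
\end{tabular}
\end{center}

We first check that $s$ is the PTE. The last row of the table includes all profiles in which the contenders play $0$ and player $n$ does not. So in the first round, the maximin of contender $i$ is $u_i(t^i)$, that of player $n$ is $\min_Uu_n$, and that of any other bystander is about $-3$. Hence $\SSS_1=\{s\}\cup T\cup U$.

In the second round, the maximin of contender $i$ is $u_i(s)$, secured by strategy $0$. This removes $t^i$. The remaining nonzero strategies of player $n$ occur only in $T$, so her maximin is about $-1$. This removes $U$. The profile $s$ survives, as it is also the best one for all bystanders. Hence $\SSS_k=\{s\}$ for all $k\ge2$.

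Now let $x_i=(i,1)$ for $i\le q$. Relative to $s$, the only profile that deters $x_i$ is $t^i$. This profile contains and rewards $x_j$ for every other contender $j$. So each pair $\{x_i,x_j\}$ is a trap, both in $\Sigma$ and in $\SSS_1$. By Lemma \ref{lem-trap},
$$\dim(s,\Sigma)\ge q\qquad\text{and}\qquad\dim(s,\SSS_1)\ge q.$$

If $s$ is played at a possible world, then by (A1) it is played at a possible world of level $1$. By Lemma \ref{lem-index}, that world has index at least $q$, which proves (a). Under full support, \eqref{eq-full} gives $R_1=\SSS_1$ and $s\in R_2$. Lemma \ref{lem-index} at level $2$ then proves (b). \qed
\end{proof}

\begin{proof}[Theorem \ref{thm-hierarchy}]
Write $r=r(n)$. We build a set $S$ of profiles and then apply Lemma \ref{lem-complete}. Two profiles below share a move only where we say so.

\medskip\noindent\emph{Gadgets.}
For each $d=2,\dots,r$ we define a set $T_d$ of profiles, and mark each move in each of these profiles as \emph{low} or \emph{high}.
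\begin{itemize}
\item If $d\le n-1$, take profiles $t^1,\dots,t^d$ that share moves $x_1,\dots,x_d$ of players $1,\dots,d$. In $t^j$, the moves $x_i$ with $i\ne j$ are high, and all others are low.
\item If $d=n=2$, take moves $x_j$, $j\in\mathbb Z_4$, whose owners alternate, and let $t^j=\{x_j,x_{j+1}\}$. In $t^j$, only $x_j$ is low.
\item If $d=n=3$, take moves $x_j$, $j\in\mathbb Z_9$, whose owners are given by $j$ modulo $3$, and let $t^j=\{x_{j-1},x_j,x_{j+1}\}$. In $t^j$, only $x_j$ is low.
\end{itemize}
Each profile has a low move, and each move is low in some profile.

Suppose that low moves are deterred and high moves are rewarded. Then the least number of trap-free sets covering the moves of $T_d$ is exactly $d$. In the first case, all pairs $\{x_i,x_j\}$ are traps, while for each $j$ the low moves of $t^j$ form a trap-free set. In the second case, the four moves form a trap. In the third, all pairs $\{x_j,x_{j+1}\}$ are traps, and they form an odd cycle. In the last two cases, the moves of any one player form a trap-free set.

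\medskip\noindent\emph{Payoffs.}
The set $S$ consists of the following profiles. We again perturb payoffs by less than $1/3$ to remove ties.
\begin{itemize}
\item \emph{Candidates} $s^1,\dots,s^r$, which share the moves of players $2,\dots,n$. They pay $u_1(s^e)=2e$, and $u_i(s^e)=2(r+1-e)$ for $i\ge2$.
\item \emph{Decoys} $z^1,\dots,z^r$, where $z^e$ shares the move of player $1$ with $s^e$. They pay $-1$ to everybody.
\item \emph{Guards} $g^1,\dots,g^n$, where $g^i$ pays $0$ to player $i$ and $-1$ to the others.
\item The gadgets $T_2,\dots,T_r$. In $T_d$, a low move pays $-1$ to its owner. A high move pays her $2r+1$ if she is player $1$, and $2(r+1-d)+1$ otherwise.
\end{itemize}

\medskip\noindent\emph{Dimensions.}
Within $S$, player $i$ secures about $0$ by making her move in $g^i$. Every profile other than a candidate pays about $-1$ to somebody, and so lies outside $\Phi(S)$.

We claim that $\dim(s^e,S)=e$. Decoys and guards deter all the deviations from $s^e$ that they contain, so these deviations lie in no trap. Every other deviation belongs to a gadget. The moves of a gadget occur only in its own profiles, and these profiles contain no other moves. So a nonempty intersection of a trap with the moves of one gadget is again a trap, and we may treat the gadgets separately.

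If $d\le e$, the low moves of $T_d$ are deterred and its high moves are rewarded, so exactly $d$ trap-free sets are needed. If $d>e$, only high moves of player $1$ are rewarded, and no nonempty set $Y$ of moves of $T_d$ is a trap. Indeed, if $Y$ contains a move of player $1$, a profile in which that move is low rewards nobody. If it does not, no member of $Y$ is ever rewarded. With Lemma \ref{lem-trap}, this proves the claim.

Hence $\Phi_d(S)=\{s^1,\dots,s^d\}$ for $1\le d\le r$. In this set only player $1$ can deviate, each of her moves occurs once, and she likes $s^d$ best. One more application of $\Phi_d$ therefore leaves $\{s^d\}$, which is stable.

\medskip\noindent\emph{The game.}
Apply Lemma \ref{lem-complete} $K-1$ times, first to $S$ and then each time to the whole profile set of the previous game. The final game satisfies (a), with $\SSS^d_{K-1}=\SSS_{K-1}=S$. Its $d$-order equilibrium is $s^d$ for $d\le r$. By Theorem \ref{thm-upper} we have $\Phi_r=\Phi$, so $s^r$ is the PTE, which proves (b). Part (c) follows from \eqref{eq-full}, Lemma \ref{lem-index} and $\dim(s^r,S)=r$. \qed
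\end{proof}

\begin{proof}[Corollary \ref{cor}]
The upper bounds are Theorem \ref{thm-upper}, applied with the integer part of the stated minimum; its proof covers this value, since numbers of colours are integers. Theorem \ref{thm-hierarchy}(c) and \eqref{eq-full} give $\max_m\rho(n,m)\ge r(n)$. Finally, let $q=n-1-\lceil\log_mn\rceil$, so that $q>n-\log_mn-2$. If $q\le0$, there is nothing to prove. Otherwise $m^{n-q-1}\ge n\ge q$, and Theorem \ref{thm-lower} gives $\rho(n,m)\ge q$. \qed
\end{proof}

\section{Conclusion and summary}
\label{section-conclusion}

For finite games with no ties, the Kripke characterization of the PTE needs, in the worst case, almost as many similarity orders as there are agents. Dropping full support does not remove the problem. Theorem \ref{thm-lower}(a) applies with $q=n-1$ when $m\ge n$, and with $q=n-1-\lceil\log_mn\rceil$ whenever this is positive.

Three remarks delimit these results.
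\begin{itemize}
\item They do not contradict the theorems of \citet{Fourny2018}, which impose no order within a level. They bound how much coherence can be added to the closest-state function while keeping those theorems.

\item With three or more players, a much weaker requirement than a linear order already fails. Stalnaker's reciprocity condition says that if each of two suppositions holds at the closest world for the other, then the two closest worlds coincide. In the game of Theorem \ref{thm-lower} with $q\ge2$, the moves $x_1$ and $x_2$ violate it at every possible world of level $1$ at which the PTE is played.

\item \citet{Lewis1973} allows ties in similarity. Ties do not help if a rational agent must hold that a deviation \emph{would} leave her worse off, that is, at all closest worlds: the proof of Lemma \ref{lem-index} goes through with any closest world for the nearest move of $Y$. They do help if it suffices that the deviation \emph{might} leave her worse off, since all possible worlds of a level can then be tied. Similarity then no longer determines the consequence of a deviation, and the index counts the tie-breaking orders needed to determine it.
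\end{itemize}

If the agents share one order that settles the consequences of every deviation, the assumptions behind the PTE lead instead to the $1$-order equilibrium. When it exists, it is unique and Pareto optimal. By Theorem \ref{thm-hierarchy}, it can exist alongside the PTE and differ from it, already with two players.

\end{document}
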